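\documentclass[preprint,authoryear,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\def\vep{\varepsilon}
\def\R{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Asymptotic Normality for Extrapolation Estimation\\
in Nonparametric Regression with Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the simulation-free local linear estimator of Song, Ayub and Shi, this paper
gives a short proof of the bias expansion and of the marginal and joint
asymptotic normality. The normal equations are written in terms of two Gaussian
kernel averages and their derivatives. One differentiation then gives the bias,
and one moment bound reduces the estimator to a single average, which is treated
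in the same way at every level of added noise. No smoothness of the regression
function or of the design is needed, and the remainder in the bias improves from
$o(h^2)$ to $O(h^4)$. Two conditions used tacitly in the original proof are made
explicit, and the printed off-diagonal covariances are corrected.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

When a predictor $X$ is seen only through a surrogate $Z=X+U$, with $U$ normal of
known variance $\sigma^2$, a popular way to reduce the resulting bias is the
simulation extrapolation (SIMEX) method of \cite{cook1994}. One adds artificial
noise of variance $\lambda\sigma^2$ to the surrogates, averages an ordinary
estimator over many draws of this noise, and extrapolates the averages from
$\lambda\geq0$ back to $\lambda=-1$. The parametric theory was developed by
\cite{stefan1995} and \cite{carroll1996}.

In nonparametric regression, SIMEX was combined with local polynomial smoothing
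by \cite{car1999} and \cite{stauden2004}. \cite{song2021} removed the simulation
by averaging the local least squares criterion instead of its minimizer. Their
main result, Theorem 4.2, says that the resulting extrapolation (EX) estimator
with bandwidth $h$ is asymptotically normal, at rate $\sqrt n$ for $\lambda>0$
and at rate $\sqrt{nh}$ for $\lambda=0$, around a center expanded in their
Theorem 4.1. Their proof, the only one we know, writes the estimator as a
rational function of five sums. It expands the mean and variance of each sum in a
separate lemma, and then estimates ten cross moments and five third moments,
distinguishing $\lambda=0$ from $\lambda>0$. A joint version, their Theorem 4.3,
is stated with its proof omitted.

The tools we use instead are known. Local moments for the Gaussian kernel are
combinations of derivatives of the kernel density estimator; see, for example,
Section 2.3 of \cite{strahl2020}. The view of Gaussian smoothing as heat flow is
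central to \cite{chaud2000}, and \citet[Section 4.2]{tanaka2026} obtains the
Nadaraya--Watson bias by expanding this flow in $h^2$. Rescaling the slope by $h$
is standard in local polynomial theory \citep{fan1996}. The closest earlier limit
theorem is Theorem 1 of \cite{delaigle2007}, which gives $\sqrt n$-normality of a
ratio of two kernel averages with a fixed kernel. It does not cover a local slope
or a vanishing bandwidth.

In this paper we combine these tools to prove all three theorems for every
bandwidth sequence with $h\to0$ and $nh\to\infty$. The one substantial result
quoted in the proof is the Lindeberg--Feller theorem. Sections \ref{sec2} and
\ref{sec3} rewrite the estimator, Section \ref{sec4} states the theorems, Section
\ref{sec5} compares the conditions with the original ones, and the Appendix
contains the proofs.

\section{Motivating Examples}\label{sec2}

Two simpler estimators supply the notation and suggest the argument. Let $\phi_v$
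be the $N(0,v)$ density. We shall use the elementary identities
\begin{equation}\label{gauss}
 \phi_a*\phi_b=\phi_{a+b},\qquad
 \phi_a\phi_b=\frac{\phi_{ab/(a+b)}}{\sqrt{2\pi(a+b)}},\qquad
 \frac{\partial\phi_v}{\partial v}=\frac{\phi_v''}{2}.
\end{equation}
The data are i.i.d. pairs $(Y_i,Z_i)$, $i=1,\ldots,n$. For $\lambda\geq0$ the
pseudo-data are $Z_i(\lambda)=Z_i+\sqrt\lambda V_i$, where the $V_i$ are i.i.d.
$N(0,\sigma^2)$ and independent of the data. The kernel is $K_h=\phi_{h^2}$, and
we put
$$
 s=s_\lambda=h^2+\lambda\sigma^2 .
$$

\subsection{Kernel density estimation}

As noted in Section 2.2 of \cite{song2021}, averaging the kernel density
estimator of the pseudo-data over the $V_i$ gives
$$
 \hat p(x)=\frac1n\sum_{i=1}^n\phi_s(x-Z_i).
$$
So the added noise only changes the bandwidth from $h$ to $\sqrt s$. This
suggests the single normalization $n^{1/2}s^{1/4}$, which equals $\sqrt{nh}$ for
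$\lambda=0$ and is of order $\sqrt n$ for $\lambda>0$. Moreover,
$E\hat p(x)=E\phi_{\sigma^2+s}(x-X)$ is smooth in $h^2$ at $h=0$, whatever the
law of $X$.

\subsection{Local constant smoother}

The corresponding local constant regression estimator is $\hat q/\hat p$, where
$$
 \hat q(x)=\frac1n\sum_{i=1}^nY_i\phi_s(x-Z_i).
$$
For $h=0$ and $\lambda>0$ this is the estimator of \cite{delaigle2007}. Its
deviation from any number $\Gamma$ is $1/\hat p(x)$ times the average of the
variables $(Y_i-\Gamma)\phi_s(x-Z_i)$. We shall see that the same average governs
the fluctuations of the EX estimator, so that the local slope matters only for
the bias.

\section{Extrapolation Estimation via Derivatives of Kernel Averages}\label{sec3}

The model is
$$
 Y=g(X)+\vep,\qquad Z=X+U,
$$
where $U\sim N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$. Fix $x\in\R$.
The estimator $\hat g_n(x;\lambda)$ of \cite{song2021} is the first coordinate of
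the minimizer $(\hat\beta_0,\hat\beta_1)$ of
$$
 \sum_{i=1}^nE\Big[\{Y_i-\beta_0-\beta_1(Z_i(\lambda)-x)\}^2
 K_h(Z_i(\lambda)-x)\,\Big|\,Y_i,Z_i\Big].
$$
For $n\geq2$ the minimizer is almost surely unique, because the $Z_i$ are almost
surely distinct. It solves $\tilde S_j\beta_0+\tilde S_{j+1}\beta_1=\tilde T_j$,
$j=0,1$, where
$$
 (\tilde S_j,\tilde T_j)=\frac1n\sum_{i=1}^n(1,Y_i)\,
 E\big[(Z_i(\lambda)-x)^jK_h(Z_i(\lambda)-x)\,\big|\,Z_i\big].
$$
The Gaussian kernel satisfies
\begin{align*}
 (z-x)K_h(z-x)&=h^2\partial_xK_h(z-x),\\
 (z-x)^2K_h(z-x)&=(h^2+h^4\partial_x^2)K_h(z-x).
\end{align*}
Its derivatives are bounded, so $\partial_x$ commutes with the expectation over
$V_i$. Hence, with primes denoting derivatives in $x$,
$$
 \tilde S_0=\hat p,\quad \tilde S_1=h^2\hat p',\quad
 \tilde S_2=h^2\hat p+h^4\hat p'',\quad
 \tilde T_0=\hat q,\quad \tilde T_1=h^2\hat q',
$$
and the normal equations become
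\begin{equation}\label{normal}
 \hat p\,\beta_0+h^2\hat p'\beta_1=\hat q,\qquad
 \hat p'\beta_0+(\hat p+h^2\hat p'')\beta_1=\hat q'.
\end{equation}
We work with this system directly, without writing out its solution.

\section{Asymptotic Theory of the EX Estimator}\label{sec4}

We assume the following, for some constant $\Lambda>0$.
\begin{itemize}
 \item[] A1. $E(\vep|X,U)=0$, $E(\vep^2|X,U)=\tau^2(X)$ and
   $E(|\vep|^3|X,U)=\mu(X)$, where $\tau^2$ and $\mu$ are finite functions.
 \item[] A2. $E[\{g^2(X)+\tau^2(X)\}\phi_{(1+\Lambda/2)\sigma^2}(x-X)]<\infty$.
 \item[] A3. $h\to0$ and $nh\to\infty$ as $n\to\infty$.
\end{itemize}
If $EY^2<\infty$, then A2 holds for every $\Lambda$. Section \ref{sec5} shows
that A1 and A2 give up nothing relative to the original theorems.

For $\lambda>-1$, whenever the expectations exist, denote
$$
 (f_\lambda,g_\lambda,G_\lambda,H_\lambda)(x)
 =E\big[\big(1,\,g(X),\,g^2(X),\,\tau^2(X)\big)\,
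 \phi_{(1+\lambda)\sigma^2}(x-X)\big],
$$
and let $\Gamma_\lambda=g_\lambda/f_\lambda$. Note that $f_\lambda>0$. In
\cite{song2021} the first four functions are called $f_{0,\lambda}$,
$g_{0,\lambda}$, $G_{0,\lambda}$ and $H_{0,\lambda}$. We often omit the argument
$x$. The estimator is centered at the intercept given by the expected normal
equations,
$$
 \bar g_h(x;\lambda)=
 \frac{E\tilde S_2\,E\tilde T_0-E\tilde S_1\,E\tilde T_1}
      {E\tilde S_2\,E\tilde S_0-(E\tilde S_1)^2}.
$$
The three theorems below carry the same numbers as their originals.

\begin{thm}\label{thm1}
Under A1 and A2, for $0\leq\lambda<\Lambda$ and as $h\to0$,
$$
 \bar g_h(x;\lambda)=\Gamma_\lambda(x)+\frac{h^2}{2}\Gamma_\lambda''(x)+O(h^4).
$$
\end{thm}

The second term is the usual local linear bias \citep{fan1996} for the regression
of $Y$ on $Z(\lambda)$. To compare it with the original, let
$\alpha=(1+\lambda)\sigma^2$ and
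$(f_{1,\lambda},g_{1,\lambda})=E[X(1,g(X))\phi_\alpha(x-X)]$. The coefficient of
$h^2$ in \cite{song2021} is
$$
 B(x;\lambda)=\frac{f_\lambda g_\lambda''-f_\lambda''g_\lambda}{2f_\lambda^2}
 +\frac{(f_{1,\lambda}-xf_\lambda)(g_\lambda f_{1,\lambda}-f_\lambda g_{1,\lambda})}
 {\alpha^2f_\lambda^3}.
$$
Since $g_\lambda=\Gamma_\lambda f_\lambda$, the first fraction is
$\Gamma_\lambda''/2+\Gamma_\lambda'f_\lambda'/f_\lambda$. Since
$f_{1,\lambda}=xf_\lambda+\alpha f_\lambda'$ and
$g_{1,\lambda}=xg_\lambda+\alpha g_\lambda'$, the second is
$-\Gamma_\lambda'f_\lambda'/f_\lambda$. Thus $B(x;\lambda)=\Gamma_\lambda''(x)/2$,
and $\bar g_h$ is the center written there as
$g_{0,\lambda}/f_{0,\lambda}+h^2B(x;\lambda)+o(h^2)$.

To describe the limit laws, for $\lambda,\nu\in[0,\Lambda)$ put
$\kappa=\lambda\nu/(\lambda+\nu)$, with $\kappa=0$ if $\lambda=\nu=0$, and denote
$$
 Q_{\lambda,\nu}=G_\kappa+H_\kappa-(\Gamma_\lambda+\Gamma_\nu)g_\kappa
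 +\Gamma_\lambda\Gamma_\nu f_\kappa .
$$
For $\lambda,\nu>0$ define
\begin{equation}\label{Delta}
 \Delta_{0,0}=\frac{Q_{0,0}}{2\sqrt\pi f_0^2},\qquad
 \Delta_{0,\nu}=\Delta_{\nu,0}=0,\qquad
 \Delta_{\lambda,\nu}=
 \frac{Q_{\lambda,\nu}}{\sqrt{2\pi(\lambda+\nu)\sigma^2}\,f_\lambda f_\nu}.
\end{equation}

\begin{thm}\label{thm2}
Under A1--A3,
\begin{align*}
 \sqrt n\,\{\hat g_n(x;\lambda)-\bar g_h(x;\lambda)\}
 &\Longrightarrow N(0,\Delta_{\lambda,\lambda}),\qquad 0<\lambda<\Lambda,\\
 \sqrt{nh}\,\{\hat g_n(x;0)-\bar g_h(x;0)\}&\Longrightarrow N(0,\Delta_{0,0}).
\end{align*}
\end{thm}

These are the original variances. For $\lambda=0$ this follows from
$Q_{0,0}=G_0+H_0-g_0^2/f_0$. For $\lambda>0$, with
$c_\lambda=-\Gamma_\lambda/f_\lambda$ and $d_\lambda=1/f_\lambda$, the original
expression rearranges to
$$
 \frac{c_\lambda^2f_{\lambda/2}+2c_\lambda d_\lambda g_{\lambda/2}
 +d_\lambda^2(G_{\lambda/2}+H_{\lambda/2})}{2\sqrt{\pi\lambda\sigma^2}}
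 -(c_\lambda f_\lambda+d_\lambda g_\lambda)^2 .
$$
Here the fraction is $\Delta_{\lambda,\lambda}$ and the square is zero.

\begin{thm}\label{thm3}
Under A1--A3, for $0=\lambda_0<\lambda_1<\cdots<\lambda_J<\Lambda$, the
convergences in Theorem \ref{thm2} at $\lambda_0,\ldots,\lambda_J$ hold jointly.
The limit is centered normal with covariance matrix
$(\Delta_{\lambda_j,\lambda_k})_{j,k=0}^J$.
\end{thm}

For distinct positive $\lambda$ and $\nu$, the covariance printed in Theorem 4.3
of \cite{song2021} needs two corrections. Its last integral should contain
$g^2+\tau^2$ in place of $g^2$, and each of its four subtracted products should
carry the same coefficients $c,d$ as the integral before it. The four products
then sum to $(c_\lambda f_\lambda+d_\lambda g_\lambda)(c_\nu f_\nu+d_\nu g_\nu)=0$,
and \eqref{Delta} results. Some correction is unavoidable: for $g\equiv0$ the
printed value is $-f_\lambda f_\nu$ whatever $\tau$ is, whereas doubling $Y$ must
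multiply the covariance by four.

By Theorem \ref{thm1}, the center $\bar g_h$ in both limit theorems can be
replaced by $\Gamma_\lambda+h^2\Gamma_\lambda''/2$, with no remainder, if
$nh^8\to0$. This includes the usual choice $h=n^{-1/5}$.

\section{Discussion}\label{sec5}

Three features shorten the proof. First, the expected normal equations are smooth
in $h^2$ and nonsingular at $h=0$, so the bias comes from differentiating one
equation. Second, after the slope is rescaled, the matrix of the system tends to
a multiple of the identity and the slope tends to zero. All terms containing a
derivative therefore need only a common upper bound, and their variances and
covariances are never computed. Third, the normalization $n^{1/2}s^{1/4}$ lets
one truncation argument serve for all $\lambda\geq0$. Like the originals, the
theorems concern fixed values of $\lambda$, and not the error of extrapolating to
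$\lambda=-1$.

\subsection{On the regularity conditions}

Condition A3 is condition C2 of \cite{song2021}. They state the conditional
moments in A1 given $X$, but use them given $(X,U)$ in the proofs of their Lemmas
8.6 and 8.7 and Theorem 4.2. The two versions agree when $U$ is independent of
$(X,\vep)$. Conditioning on $X$ alone would not suffice. For instance, if
$X\sim N(0,1)$, $g(t)=t$ and $\vep=U$, then $Y=Z$ and $\hat g_n(x;0)=x$, while
$\Gamma_0(x)=x/(1+\sigma^2)$.

By \eqref{square} below, A2 holds for some $\Lambda>\lambda$ exactly when
$\tilde T_0$ has a finite second moment for all small $h$. The original proof
takes this for granted in Lemma 8.6, where the variance of $\tilde T_0$ is
expanded. Its stated condition C1 imposes two derivatives, with integrability
requirements, on $g$, $\tau^2$, $\mu$ and the density of $X$. In particular, C1
implies that $\eta=g^2+\tau^2$ is continuously differentiable and that, for $x$
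in the support of $X$,
\begin{equation}\label{C1}
 \int\eta'(x+t)^2\phi_{\sigma^2}(t)\,dt<\infty .
\end{equation}
The next proposition shows that A2 excludes no case in which the original
theorems hold as stated. It is not used in proving Theorems
\ref{thm1}--\ref{thm3}.

\begin{prop}\label{prop}
Assume A1, and let $\eta$ be continuously differentiable and satisfy \eqref{C1}.
\begin{itemize}
 \item[(a)] A2 holds for every $\Lambda<2$.
 \item[(b)] Let $\lambda\geq2$, and let $\tilde T_0$ and $\tilde T_1$ have finite
 means for all small $h$, so that $\bar g_h(x;\lambda)$ is defined. If A2 fails
 for every $\Lambda>\lambda$, then there are bandwidths satisfying A3 for which
 $\sqrt n\{\hat g_n(x;\lambda)-a_n\}$ is not tight for any constants $a_n$.
\end{itemize}
\end{prop}

\section{Appendix}\label{sec6}

Below, $C$ denotes a finite constant that may change from line to line. If
$E(R|X,U)=\rho(X)$, then integrating out $U$ by \eqref{gauss} gives
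\begin{equation}\label{transfer}
 E[R\,\phi_v(y-Z)]=E[\rho(X)\phi_{\sigma^2+v}(y-X)],
\end{equation}
provided that $R\geq0$ or that the left side converges absolutely. We begin with
two short lemmas.

\begin{lem}\label{lem1}
Let $R,T$ be random variables with $E[|R|\phi_{v_0}(x-T)]<\infty$. Then
$E[R\phi_v(y-T)]$ is infinitely differentiable in $(y,v)\in\R\times(0,v_0)$, and
derivatives may be taken under the expectation.
\end{lem}

\begin{proof}
For $(y,v)$ in a compact subset of $\R\times(0,v_0)$, each partial derivative of
$\phi_v(y-t)$ is $\phi_v(y-t)$ times a polynomial in $t$ with bounded
coefficients. As $v$ stays away from $0$ and $v_0$, its modulus is at most
$C\phi_{v_0}(x-t)$. Dominated convergence applies.
\end{proof}

\begin{lem}\label{lem2}
Under A1 and A2, $E[(1+Y^2)\phi_v^2(x-Z)]\leq Cv^{-1/2}$ for
$0<v\leq\Lambda\sigma^2$.
\end{lem}

\begin{proof}
By \eqref{gauss} and \eqref{transfer},
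\begin{equation}\label{square}
 E[(1+Y^2)\phi_v^2(x-Z)]
 =\frac{E[\{1+g^2(X)+\tau^2(X)\}\phi_{\sigma^2+v/2}(x-X)]}{2\sqrt{\pi v}} .
\end{equation}
The numerator is bounded by A2, because
\begin{equation}\label{dom}
 \phi_{\sigma^2+v/2}\leq(1+\Lambda/2)^{1/2}\phi_{(1+\Lambda/2)\sigma^2}
\end{equation}
for $v$ in the stated range.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Lemma \ref{lem2} gives $E[|Y|\phi_{\Lambda\sigma^2}(x-Z)]<\infty$. Since
$|g(X)|\leq E(|Y|\mid X,U)$, it follows from \eqref{transfer} that
$E[|g(X)|\phi_{(1+\Lambda)\sigma^2}(x-X)]<\infty$. By Lemma \ref{lem1} and
\eqref{gauss}, the functions
$$
 p_t=f_{\lambda+t/\sigma^2},\qquad q_t=g_{\lambda+t/\sigma^2}
$$
are therefore smooth in $(t,x)$ for $t$ near $0$, with $\partial_tp_t=p_t''/2$
and $\partial_tq_t=q_t''/2$. For small $t=h^2$, \eqref{transfer} and Lemma
\ref{lem1} also give $E\hat p^{(j)}=p_t^{(j)}$ and $E\hat q^{(j)}=q_t^{(j)}$.
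Taking expectations of the coefficients in \eqref{normal}, we see that
$\bar g_h(x;\lambda)=\beta_0(h^2)$, where $(\beta_0(t),\beta_1(t))$ solves
$$
 p_t\beta_0+tp_t'\beta_1=q_t,\qquad p_t'\beta_0+(p_t+tp_t'')\beta_1=q_t'.
$$
Write $f=f_\lambda$ and $\Gamma=\Gamma_\lambda$, so that $p_0=f$ and
$q_0=f\Gamma$. At $t=0$ the determinant is $f^2>0$. Hence the solution is smooth
near $t=0$, and $\beta_0(0)=\Gamma$, $\beta_1(0)=\Gamma'$. Differentiating the
first equation in $t$ at $0$ gives
$$
 f\,\frac{d\beta_0}{dt}(0)
 =\frac{(f\Gamma)''}{2}-\frac{f''\Gamma}{2}-f'\Gamma'=\frac{f\Gamma''}{2}.
$$
Thus $\beta_0(t)=\Gamma+t\Gamma''/2+O(t^2)$.
\end{proof}

We use the Lindeberg--Feller theorem in the following form
\citep[Proposition 2.27]{vaart1998}. For each $n$, let $W_1,\ldots,W_n$ be i.i.d.
copies of a square integrable vector $W\in\R^d$ whose law depends on $n$. If
$\mathrm{Cov}(W)\to\Sigma$ and $E[\|W\|^2;\|W\|>\delta\sqrt n]\to0$ for every
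$\delta>0$, then $n^{-1/2}\sum_i(W_i-EW)\Longrightarrow N(0,\Sigma)$. The second
condition can be checked one coordinate at a time, since $\|W\|$ is at most
$\sqrt d$ times the largest modulus of a coordinate.

\begin{proof}[Proof of Theorems \ref{thm2} and \ref{thm3}]
\emph{Step 1: reduction to one average.} Fix $\lambda\in[0,\Lambda)$ and put
$r_n=n^{1/2}s^{1/4}\geq\sqrt{nh}\to\infty$. With
$\hat\theta=(\hat\beta_0,h\hat\beta_1)^T$, the system \eqref{normal} reads
$$
 M_n\hat\theta=b_n,\qquad
 M_n=\begin{pmatrix}\hat p&h\hat p'\\ h\hat p'&\hat p+h^2\hat p''\end{pmatrix},
 \qquad b_n=\begin{pmatrix}\hat q\\ h\hat q'\end{pmatrix}.
$$
By the preceding proof, $\theta=(\beta_0(h^2),h\beta_1(h^2))^T$ solves
$(EM_n)\theta=Eb_n$, and
$$
 EM_n\to f_\lambda I,\qquad \theta\to(\Gamma_\lambda,0)^T .
$$
Choose $\gamma>1$ with $\gamma\lambda<\Lambda$, so that
$\gamma s\leq\Lambda\sigma^2$ for small $h$. Rescaling the inequality
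$|\phi_1^{(j)}|\leq C\phi_\gamma$ and using $h^2\leq s$, we get
$$
 |h^j\phi_s^{(j)}|\leq C\phi_{\gamma s},\qquad j=0,1,2 .
$$
So every entry of $M_n$ and $b_n$ is an average of i.i.d. terms bounded in
modulus by $C(1+|Y_i|)\phi_{\gamma s}(x-Z_i)$. By Lemma \ref{lem2}, its variance
is $O(r_n^{-2})$. In particular, $M_n\to f_\lambda I$ in probability. The first
coordinate of the identity
$$
 \hat\theta-\theta=M_n^{-1}\{(b_n-Eb_n)-(M_n-EM_n)\theta\}
$$
is therefore
$f_\lambda^{-1}\{(\hat q-E\hat q)-\Gamma_\lambda(\hat p-E\hat p)\}+o_p(r_n^{-1})$.
That is,
\begin{equation}\label{linear}
 r_n\{\hat g_n(x;\lambda)-\bar g_h(x;\lambda)\}
 =\frac{1}{f_\lambda\sqrt n}\sum_{i=1}^n(w_{\lambda,i}-Ew_\lambda)+o_p(1),
\end{equation}
where $w_{\lambda,i}$ is the value at $(Y_i,Z_i)$ of
$$
 w_\lambda=s_\lambda^{1/4}(Y-\Gamma_\lambda)\phi_{s_\lambda}(x-Z).
$$

\emph{Step 2: covariances.} We have
$Ew_\lambda=s^{1/4}(q_{h^2}-\Gamma_\lambda p_{h^2})\to0$. For
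$\lambda,\nu\in[0,\Lambda)$, let $v=s_\lambda s_\nu/(s_\lambda+s_\nu)$ and
$\rho_{\lambda,\nu}(X)=(g(X)-\Gamma_\lambda)(g(X)-\Gamma_\nu)+\tau^2(X)$.
By \eqref{gauss} and \eqref{transfer},
$$
 E[w_\lambda w_\nu]=\frac{(s_\lambda s_\nu)^{1/4}}{\sqrt{2\pi(s_\lambda+s_\nu)}}\,
 E[\rho_{\lambda,\nu}(X)\phi_{\sigma^2+v}(x-X)].
$$
Since $v\to\kappa\sigma^2<\Lambda\sigma^2/2$, the last expectation tends to
$Q_{\lambda,\nu}$ by A2 and Lemma \ref{lem1}. The factor in front equals
$1/(2\sqrt\pi)$ if $\lambda=\nu=0$. Otherwise it tends to
$(\lambda\nu)^{1/4}/\sqrt{2\pi(\lambda+\nu)}$, which is zero if one of
$\lambda,\nu$ is zero.

\emph{Step 3: the Lindeberg condition.} Let $R=Y-\Gamma_\lambda$ and
$L_n=\delta\sqrt{nh}\to\infty$. We have $w_\lambda^2\leq R^2\phi_{s/2}(x-Z)$ and
$|w_\lambda|\leq|R|s^{-1/4}\leq|R|/\sqrt h$, so $|w_\lambda|>\delta\sqrt n$ forces
$|R|>L_n$. By A1,
$$
 E[R^2;|R|>L_n\mid X,U]\leq e_n(X):=
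 \min\Big\{\rho_{\lambda,\lambda}(X),\
 \frac{4|g(X)-\Gamma_\lambda|^3+4\mu(X)}{L_n}\Big\}.
$$
Hence \eqref{transfer} and \eqref{dom} give, for large $n$,
$$
 E[w_\lambda^2;|w_\lambda|>\delta\sqrt n]
 \leq C\,E[e_n(X)\phi_{(1+\Lambda/2)\sigma^2}(x-X)].
$$
The right side tends to zero by A2 and dominated convergence, because $e_n\to0$
pointwise and $e_n\leq\rho_{\lambda,\lambda}$.

The Lindeberg--Feller theorem now applies to
$W=(w_{\lambda_0},\ldots,w_{\lambda_J})^T$, so the left sides of \eqref{linear}
are jointly asymptotically normal. For $\lambda=0$ we have $r_n=\sqrt{nh}$. For
$\lambda>0$, divide \eqref{linear} by $r_n/\sqrt n\to(\lambda\sigma^2)^{1/4}$. The
limits in Step 2 then give the covariances \eqref{Delta}. This proves Theorem
\ref{thm3}, and with it Theorem \ref{thm2}.
\end{proof}

It remains to justify the comparison of conditions in Section \ref{sec5}.

\begin{proof}[Proof of Proposition \ref{prop}]
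(a) By \eqref{C1} and the Cauchy--Schwarz inequality,
$|\eta(x+t)-\eta(x)|\leq C|t|^{1/2}e^{t^2/(4\sigma^2)}$. So
$\eta(x+t)\phi_v(t)$ is bounded in $t$ for each $v<2\sigma^2$.

(b) First keep a small $h$ fixed. The matrix $EM_n$ does not depend on $n$, and
it is positive definite, being a weighted Gram matrix of $1$ and
$(Z(\lambda)-x)/h$. The summands of $M_n$ are bounded and those of $b_n$ are
integrable. Thus $M_n^{-1}=(EM_n)^{-1}+O_p(n^{-1/2})$ and $b_n=O_p(1)$, which gives
$$
 \sqrt n\,\hat g_n(x;\lambda)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i+O_p(1),\qquad
 \xi_i=Y_i\,\ell(Z_i)\phi_s(x-Z_i),
$$
for a nonzero affine function $\ell$. By hypothesis and \eqref{square},
$E[Y^2\phi_s^2(x-Z)]=\infty$. By (a) and Lemma \ref{lem2}, any bounded range of
$Z$ contributes a finite amount to this expectation. As $|\ell|$ is bounded away
from zero outside a bounded set, $E\xi_1^2=\infty$, and so
$E(\xi_1-\xi_2)^2=\infty$.

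Let $\psi_n$ be the characteristic function of $n^{-1/2}\sum_i\xi_i$. For
$t\neq0$, Fatou's lemma gives
$$
 |\psi_n(t)|^2\leq
 \exp\big(-nE[1-\cos\{t(\xi_1-\xi_2)/\sqrt n\}]\big)\to0 .
$$
The inequality of \cite{esseen1966} states that
$\sup_aP(|T-a|\leq L)\leq CL\int_{-1/L}^{1/L}|Ee^{itT}|\,dt$ for every random
variable $T$ and every $L>0$, with $C$ absolute. For $T=n^{-1/2}\sum_i\xi_i$ the
supremum therefore tends to zero for every $L$. Adding an $O_p(1)$ term preserves
this property, so
$$
 \sup_aP\{\sqrt n\,|\hat g_n(x;\lambda)-a|\leq L\}\to0\quad\mbox{for every }L>0.
$$
For large $k$, choose increasing integers $n_k\geq k^2$ such that, with $h=1/k$
and $L=k$, this supremum is at most $1/k$ for all $n\geq n_k$. The bandwidths
$h=1/k$ for $n_k\leq n<n_{k+1}$ satisfy A3 and have the stated property.
\end{proof}

\begin{thebibliography}{13}

\bibitem[{Carroll et~al.(1996)}]{carroll1996}
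Carroll, R.J., K\"uchenhoff, H., Lombard, F., Stefanski, L.A., 1996.
Asymptotics for the SIMEX estimator in nonlinear measurement error models.
Journal of the American Statistical Association 91, 242--250.

\bibitem[{Carroll et~al.(1999)}]{car1999}
Carroll, R.J., Maca, J.D., Ruppert, D., 1999.
Nonparametric regression in the presence of measurement error.
Biometrika 86, 541--554.

\bibitem[{Chaudhuri and Marron(2000)}]{chaud2000}
Chaudhuri, P., Marron, J.S., 2000.
Scale space view of curve estimation.
The Annals of Statistics 28, 408--428.

\bibitem[{Cook and Stefanski(1994)}]{cook1994}
Cook, J.R., Stefanski, L.A., 1994.
Simulation-extrapolation estimation in parametric measurement error models.
Journal of the American Statistical Association 89, 1314--1328.

\bibitem[{Delaigle et~al.(2007)}]{delaigle2007}
Delaigle, A., Hall, P., M\"uller, H.-G., 2007.
Accelerated convergence for nonparametric regression with coarsened predictors.
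The Annals of Statistics 35, 2639--2653.

\bibitem[{Esseen(1966)}]{esseen1966}
Esseen, C.-G., 1966.
On the Kolmogorov--Rogozin inequality for the concentration function.
Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete 5, 210--216.

\bibitem[{Fan and Gijbels(1996)}]{fan1996}
Fan, J., Gijbels, I., 1996.
Local Polynomial Modelling and Its Applications. Chapman and Hall.

\bibitem[{Song et~al.(2021)}]{song2021}
Song, W., Ayub, K., Shi, J., 2021.
Extrapolation estimation for nonparametric regression with measurement error.
arXiv:2107.12586. Numbered results and quoted formulas refer to this version.

\bibitem[{Staudenmayer and Ruppert(2004)}]{stauden2004}
Staudenmayer, J., Ruppert, D., 2004.
Local polynomial regression and simulation--extrapolation.
Journal of the Royal Statistical Society, Series B 66, 17--30.

\bibitem[{Stefanski and Cook(1995)}]{stefan1995}
Stefanski, L.A., Cook, J.R., 1995.
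Simulation-extrapolation: the measurement error jackknife.
Journal of the American Statistical Association 90, 1247--1256.

\bibitem[{Str\"ahl et~al.(2020)}]{strahl2020}
Str\"ahl, C., Ziegel, J.F., D\"umbgen, L., 2020.
Local estimation of a multivariate density and its derivatives.
arXiv:1812.09322.

\bibitem[{Tanaka(2026)}]{tanaka2026}
Tanaka, N., 2026.
Regression functions as fields on covariate space: evolution equations, the
Hessian, and identification. arXiv:2610.37500.

\bibitem[{van~der Vaart(1998)}]{vaart1998}
van~der Vaart, A.W., 1998.
Asymptotic Statistics. Cambridge University Press.

\end{thebibliography}

\end{document}
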